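# One Quantile Is Enough: Sufficiency of Recurrent Encoders in Conformal Prediction for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized conformal prediction for time series weights past residuals by the similarity of learned representations. Its guarantees given the observed history assume that the representation is sufficient, although the encoder is trained on only a few quantiles. We prove that for recurrent encoders, small risk forces sufficiency. The setting is any finite-state hidden Markov model with a positive invertible transition matrix and distinct, smooth, positive emission densities. Unless the model is a Kronecker product of two smaller ones, a recurrent state that tracks any nonconstant function of the Bayes filter must carry the whole filter. For a single quantile head, we determine exactly when the filter can be lost, product models included. In every other case, the mean squared error of recovering the filter is at most a constant times the excess quantile risk, and the constant does not depend on the architecture. This yields a finite-sample bound on the coverage error of softmax-weighted calibration, conditional on the entire past and at all levels at once. Without recurrence, no finite set of quantile heads suffices.

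## 1 Introduction

A prediction interval for a time series should remain reliable given what the forecaster has already seen. Localized conformal prediction pursues this goal by calibrating on past residuals from similar situations [8]. Several recent methods measure similarity between the states of a sequence model [1, 15, 18]. Such calibration cannot restore information that the encoder has discarded.

Lee, Lee and Xie [15] make this issue explicit. Their method, DSCP-Local, trains an encoder with a few quantile heads and then uses only its representation. They prove coverage given that representation. To obtain coverage given the context, they assume *residual sufficiency*: the representation determines the conditional law of the residual. They also report that training on the median alone loses only a modest amount, and that recurrent encoders tend to outperform Transformers.

A few quantiles do not determine a distribution, so it is unclear why training should deliver sufficiency. A recurrent state, however, must also produce the correct quantile after every continuation of the input. We show that this requirement usually determines the law of the entire future.

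Our contributions, for hidden Markov data, are as follows:

- We prove an all-or-nothing theorem. Outside product models, a recurrent encoder cannot track even one nonconstant bit of the filter without retaining all of it.
- We characterize the quantile levels at which one head forces recovery of the filter. At these levels, the recovery error is bounded linearly by the excess risk.
- We show that recurrence is essential, since other encoders can be optimal for any given finite set of heads and still preclude conditional coverage.
- We bound the coverage error given the entire past, with no sufficiency or mixing assumption on the representation.

### 1.1 Related Works

**Localized conformal prediction.** Guan [8] introduced localization, and Hore and Barber [10] introduced the randomized query that we use. Recent work bounds the conditional error of these methods [5, 17]. In those bounds, the conditioning variable is the one used for localization. We ask whether a learned localization variable can replace the history.

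**Predictive states.** A recursive state that determines the *whole* law of the next observation is sufficient for the future. This is due to Shalizi and Crutchfield [21], and to Wieck-Sosa and Shalizi [23] on general spaces. The latter paper also identifies $p$-dimensional predictive states from $2p+1$ random features of a block of future observations, under analyticity assumptions. Within our model class, one prescribed scalar output suffices in every dimension. Trained networks have been observed to encode filters [19] and to separate the tensor factors of product models [20]. Hu et al. [12] show that an optimal next-token predictor need not output a belief state.

**Lie algebras in filtering.** Brockett and Clark [3] and Hazewinkel and Marcus [9] used Lie algebras to study exact recursive filters in continuous time. For certain diffusions, this approach rules out smooth finite-dimensional filters for every nontrivial statistic. Observability in the sense of van Handel [22] concerns the full law of the observations. We treat a single output and encoders that are only measurable and approximate. Our maximal-rank argument adapts the accessibility theory of Jakubczyk and Sontag [14]. The role of parabolic subalgebras parallels Margulis's factor theorem [16, Chapter IV], which we do not use.

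### 1.2 Problem Setup

Let $X_t\in\mathbb R^d$ be features and $Y_t\in\mathbb R$ an outcome. A fixed predictor issues $\widehat Y_{t+1}$ at time $t$, with residual $\widehat\epsilon_{t+1}=Y_{t+1}-\widehat Y_{t+1}$. Write $O_t=(X_t,\widehat\epsilon_t)$ and $\mathcal F_t=\sigma(O_s:s\le t)$. Given estimated residual quantiles and levels $0<\alpha_l<\alpha_h<1$, set
$$\widehat C_t=[\widehat Y_{t+1}+\widehat q_{t,\alpha_l},\ \widehat Y_{t+1}+\widehat q_{t,\alpha_h}].$$
The target is coverage $\alpha_h-\alpha_l$ conditional on $\mathcal F_t$, which includes the calibration data.

## 2 Methods

### 2.1 Recurrent Encoders with a Single Head

A *recurrent encoder* is an adapted process $(H_t)_{t\ge0}$ in a standard Borel space that satisfies
$$H_{t+1}=\phi(H_t,O_{t+1})$$
for a fixed measurable $\phi$. A *head* is a measurable real function $g$ of the state. For an LSTM, $H_t$ comprises the hidden and cell states of all layers.

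Let $q^\star_{t,\tau}$ be the $\tau$-quantile of $\widehat\epsilon_{t+1}$ given $\mathcal F_t$. With $\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$, the excess risk is
$$\mathcal E_t=\mathbb E\big[\rho_\tau(\widehat\epsilon_{t+1}-g(H_t))-\rho_\tau(\widehat\epsilon_{t+1}-q^\star_{t,\tau})\big].$$

### 2.2 Localized Calibration with Softmax Weights

For states in $\mathbb R^m$ and a bandwidth $r>0$, define
$$a_i(h)=\exp\Big(-\frac{\|H_i-h\|^2}{2r^2}\Big),\qquad \widehat F_t(u\mid h)=\frac{\sum_{i=1}^{t-1}a_i(h)\mathbb 1\{\widehat\epsilon_{i+1}\le u\}}{\sum_{i=1}^{t-1}a_i(h)},$$
with $\widehat F_1(u\mid h)=\mathbb 1\{u\ge0\}$. Following [10], draw the query $\widetilde H_t=H_t+r\zeta_t$, where $\zeta_t\sim N(0,I_m)$ is independent of the data. The estimated quantiles are those of $\widehat F_t(\cdot\mid\widetilde H_t)$.

## 3 Theoretical Analysis

We model the stream as switching among finitely many hidden regimes. Complete proofs are in Appendix A.

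**Assumption 3.1 (Hidden regimes).** The process $(O_t)_{t\in\mathbb Z}$ is a stationary hidden Markov model with regimes $S_t\in\{1,\dots,n\}$, $n\ge2$, such that:

1. The transition matrix $P$ is invertible and has positive entries.
2. The emission densities $p_1,\dots,p_n$ on $\mathbb R^{d+1}$ are distinct, positive and $C^\infty$.
3. The residual CDF $G_i$ in each regime has a bounded, continuous, positive derivative.

Condition 1 holds for every irreducible continuous-time chain sampled at regular intervals. The emissions need not be parametric.

The *filter* $\pi_t=(\mathbb P(S_{t+1}=i\mid\mathcal F_t))_i$ lies in the simplex $\Delta$. The conditional residual CDF is $F_{\pi_t}$, where $F_a=\sum_ia_iG_i$. Write $q_\tau(a)$ for the $\tau$-quantile of $F_a$. Bayes' rule gives
$$\pi_{t+1}=M_{O_{t+1}}\cdot\pi_t,\qquad M_o=c(o)P^\top\operatorname{diag}(p_1(o),\dots,p_n(o)).$$
Here $M\cdot a=Ma/(\mathbf 1^\top Ma)$, and $c(o)>0$ is chosen so that $|\det M_o|=1$. The *sufficiency gap* of an encoder is
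$$\delta_t=\mathbb E\|\pi_t-\mathbb E[\pi_t\mid H_t]\|^2.$$
If $\delta_t=0$, the whole future is independent of the past given $H_t$. In particular, residual sufficiency holds at every horizon.

**Definition 3.2 (Splittings).** A *splitting* is a labeling of the regimes by $\{1,\dots,n'\}\times\{1,\dots,n''\}$, with $n'\ge1$ and $n''\ge2$, together with a positive diagonal matrix $D$ such that
$$D^{-1}M_oD=A_o\otimes B_o\quad\text{for all }o,$$
where $A_o,B_o$ are nonnegative. The model is *indecomposable* if every splitting has $n'=1$.

Under a splitting, the filter recursion preserves product vectors and forgets its starting point. Thus $\pi_t\propto D(\beta_t\otimes\gamma_t)$ for probability vectors $\beta_t,\gamma_t$, and $\beta_t$ is itself a recurrent encoder. We call a level $\tau$ *degenerate* if, for some splitting, $q_\tau(\pi_t)$ is almost surely a function of $\beta_t$.

A splitting with $n'\ge2$ makes every diagonal matrix $M_{o'}^{-1}M_o$ a Kronecker product, so $p_{11}p_{22}/(p_{12}p_{21})$ is constant. The model is therefore indecomposable whenever $n$ is prime, or no four distinct emission densities satisfy such an identity.

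### 3.1 Sufficiency from Any Nonconstant Statistic

**Theorem 3.3 (All or nothing).** Suppose conditions 1 and 2 of Assumption 3.1 hold and the model is indecomposable. Let $f:\Delta\to\mathbb R$ be bounded and Borel, with $f(\pi_t)$ not almost surely constant. For every $\eta>0$, there are $L$ and $\varepsilon>0$ such that every recurrent encoder and head satisfy
$$\max_{0\le k\le L}\mathbb E\big(g(H_{t+k})-f(\pi_{t+k})\big)^2\le\varepsilon\quad\Longrightarrow\quad\delta_t\le\eta.$$
In every decomposable model, this conclusion fails for some such $f$.

*Proof sketch.* Perturbing a suitable input word moves the filter by an arbitrary small element of a semisimple Lie group. Suppose two distinct filter values give the same outputs after almost all inputs. Then $f$ is locally invariant under both of their stabilizers. These are maximal subgroups in each simple factor, and it follows that $f$ is constant (Appendix A.2).

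### 3.2 Sufficiency from One Quantile

**Theorem 3.4 (Excess risk controls the sufficiency gap).** Under Assumption 3.1, fix $\tau\in(0,1)$.

(a) If $\tau$ is not degenerate, there are $L,C<\infty$, depending only on the model and $\tau$, such that every recurrent encoder and head satisfy
$$\delta_t\le C\sum_{k=0}^L\mathcal E_{t+k}.$$

(b) If $\tau$ is degenerate, some recurrent encoder and head have $\mathcal E_t=0$ and $\delta_t>0$ for all $t$.

(c) In an indecomposable model, $\tau$ is degenerate if and only if $G_1,\dots,G_n$ all have the same $\tau$-quantile.

*Proof sketch.* Level sets of a quantile are hyperplanes, so the directions invisible to all future quantiles form a linear space. If this space is nontrivial, it generates a tensor factor that the quantile ignores. Otherwise, compactness gives a Lipschitz map from future quantiles back to the filter (Appendix A.3).

The linear dependence in (a) is optimal. For any level $\tau'$, the function $q_{\tau'}$ is Lipschitz on $\Delta$ and the densities are bounded. Hence the head $q_{\tau'}(\mathbb E[\pi_t\mid H_t])$ has excess risk $O(\delta_t)$. For a stationary recurrent encoder and a nondegenerate level, it follows that
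$$\delta\asymp\inf_g\mathcal E,$$
with constants independent of the encoder.

### 3.3 Failure without Recurrence

**Theorem 3.5 (No finite set of heads suffices).** Let $\mathcal T\subset(0,1)$ be finite. Suppose $1-\alpha\in(0,1)$ is not a difference of two points of $\mathcal T\cup\{0,1\}$. There is a model satisfying Assumption 3.1, with no degenerate level, in which the representation $H_t=(q_\tau(\pi_t))_{\tau\in\mathcal T}$ has zero excess risk at all levels in $\mathcal T$, yet
$$\inf_{l\le u}\ \mathbb E\big|\mathbb P\big(l(H_t)\le\widehat\epsilon_{t+1}\le u(H_t)\mid\mathcal F_t\big)-(1-\alpha)\big|^2>0.$$
The infimum is over measurable endpoint functions.

For example, this applies to the training levels $\{0.1,0.5,0.9\}$ of [15] at 95% coverage.

*Proof sketch.* With $|\mathcal T|+3$ Gaussian regimes, the filter still varies over a two-dimensional slice given $H_t$. No interval has probability $1-\alpha$ throughout that slice (Appendix A.4).

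### 3.4 Coverage Conditional on the Entire Past

For the method of Section 2.2, define the conditional coverage error
$$e_t=\sup_{\alpha_l<\alpha_h}\big|\mathbb P(Y_{t+1}\in\widehat C_t\mid\mathcal F_t,\zeta_t)-(\alpha_h-\alpha_l)\big|.$$

**Theorem 3.6 (Finite-sample conditional coverage).** Suppose Assumption 3.1 holds and $\tau$ is not degenerate. Let the state space be $[-1,1]^m$, and let $g$ and all maps $\phi(\cdot,o)$ be $K$-Lipschitz, with $K\ge1$. Take $L$ from Theorem 3.4 and put $\overline{\mathcal E}=T^{-1}\sum_{t=1}^{T+L}\mathcal E_t$. For all $T\ge2$ and $0<r\le1$,
$$\frac1T\sum_{t=1}^T\mathbb Ee_t^2\le C\Big[\overline{\mathcal E}+(K^{2L+2}+\log^3T)\,mr^2+\Big(\frac2r\Big)^m\frac{\log^4T}{T}\Big],$$
where $C$ depends only on the model and $\tau$.

For a fixed encoder, $r=T^{-1/(m+2)}$ gives the bound $C\overline{\mathcal E}+O(T^{-2/(m+2)}\log^4T)$. Thus the excess risk at one level controls conditional coverage at every level.

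*Proof sketch.* Running the network forward from a state gives a stable decoder of the filter. A pathwise regret bound shows that the softmax estimator competes with this decoder (Appendix A.5).

Theorem 3.4 also applies to DSCP-Local itself. Suppose the recurrent encoder is stationary and the calibrator consistently estimates the residual CDF given $H_t$ in supremum norm, as in [15, Theorem 3.3]. That CDF differs from $F_{\pi_t}$ by at most $\sqrt n\,\|\pi_t-\mathbb E[\pi_t\mid H_t]\|$. The limiting mean squared coverage error given the past is therefore $O(\mathcal E)$.

## 4 Examples

**Volatility regimes.** Take an indecomposable model with residual laws $N(0,\sigma_i^2)$ and distinct variances. The median is the only degenerate level. A head at any other level forces recovery of all regime probabilities.

**One bit.** Suppose the most likely sign of the next residual is not almost surely constant. In an indecomposable model, any recurrent state that determines this sign at all times determines the law of the whole future.

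**Discrete observations.** Theorem 3.3 does not extend to finite alphabets. Take two regimes, binary observations, and an invertible $P$ close to a positive matrix of rank one. The two Bayes updates have disjoint images on the support of the filter. Then $H_t=O_t$ is a recurrent, nonconstant function of $\pi_t$ that does not determine $\pi_t$.

## 5 Conclusion

For hidden Markov streams, the sufficiency assumed in [15] follows from recurrence and accuracy at one nondegenerate quantile level. This is one possible mechanism behind the reported advantage of recurrent encoders, though we have not tested it empirically.

The results concern finitely many regimes and the complete state of a fixed encoder. For an encoder restarted on each window, they apply at positions from which the head stays accurate for $L$ further steps. The constants are not uniform over models, and we do not prove that training attains small risk. Continuous hidden states remain open.

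## Appendix A: Detailed Theoretical Analysis and Proofs

### A.1 The Lie Algebra of the Filter

A *word* is a finite sequence $w=(o_1,\dots,o_k)$ of observations, with length $|w|=k$. Put $M_w=M_{o_k}\cdots M_{o_1}$, which is $I$ for the empty word.

In Hilbert's projective metric, positive diagonal matrices are isometries, and $P^\top$ is a strict contraction with bounded image [2]. Hence the diameter of $M_w\cdot\Delta$ tends to zero uniformly as $|w|\to\infty$. Let $\mathcal A$ be the closure of the set of all limits $\lim_k(M_{o_0}M_{o_{-1}}\cdots M_{o_{-k}})\cdot a$.

The set $\mathcal A$ is compact and consists of positive vectors. It is invariant under each $M_o$ and contains $\pi_t$ almost surely. By uniform contraction, every $x\in\mathcal A$ admits words $z_k$ with
$$|z_k|=k,\qquad M_{z_k}\cdot a\to x\quad\text{uniformly in }a\in\Delta.\tag{1}$$
Given $\mathcal F_t$, the next $k$ observations have a density at least $\prod_l\min_ip_i(o_l)>0$. Therefore $\pi_t$ falls in each nonempty relatively open subset of $\mathcal A$ with positive probability.

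**Lemma A.1 (Local group of inputs).** There is a Lie algebra $\mathfrak s\subset\mathfrak{sl}_n(\mathbb R)$, with connected group $\mathcal G$, such that:

(i) Every $M_o$ normalizes $\mathfrak s$, and $\mathfrak s$ contains a diagonal matrix $\Lambda$ with distinct entries.

(ii) There is a nonempty set of *regular* words, open in each length and closed under appending letters. For regular $w$, the map $w'\mapsto M_{w'}M_w^{-1}$ on words of length $|w|$ takes values in $\mathcal G$ and is a submersion at $w$.

(iii) The algebra $\mathfrak s$ is semisimple and acts irreducibly on $\mathbb C^n$.

*Proof.* Let $\mathfrak e(w)\subset\mathfrak{sl}_n(\mathbb R)$ be the space of matrices $(\partial M_w)M_w^{-1}$, where $\partial$ ranges over directional derivatives in $w$. Let $\mathfrak d(o)$ be the space of diagonal matrices $M_o^{-1}\partial M_o$. The product rule gives
$$\mathfrak e(wo)=M_o\big(\mathfrak e(w)+\mathfrak d(o)\big)M_o^{-1}.\tag{2}$$
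Call $w$ regular if $\dim\mathfrak e(w)$ is maximal among all words. This is an open condition. If $w$ is regular, then (2) shows that, for every $o$,
$$wo\text{ is regular},\qquad\mathfrak d(o)\subset\mathfrak e(w),\qquad\mathfrak e(wo)=M_o\mathfrak e(w)M_o^{-1}.$$

Let $\mathfrak s$ be the intersection of $\mathfrak e(w)$ over regular $w$. It contains every $\mathfrak d(o)$. Also $\mathfrak s\subset M_o\mathfrak sM_o^{-1}$, with equality by dimension. Induction in (2) gives $\mathfrak e(w)\subset\mathfrak s$ for all words. Thus $\mathfrak e(w)=\mathfrak s$ for regular words.

Each $M_{w'}M_w^{-1}$ normalizes $\mathfrak s$. Differentiating at a regular $w'=w$ gives $[\mathfrak s,\mathfrak s]\subset\mathfrak s$. The map in (ii) equals $I$ at $w$, has connected domain, and has logarithmic derivative in $\mathfrak s$. It therefore maps smoothly into $\mathcal G$, with surjective derivative at $w$.

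For $i\ne j$, the function $\log(p_i/p_j)$ is nonconstant. So some element of some $\mathfrak d(o)$ has different $i$th and $j$th entries. A generic linear combination of these elements is the required $\Lambda$.

Every $\mathfrak s$-invariant subspace of $\mathbb C^n$ is $\Lambda$-invariant, hence a coordinate subspace. The matrix $M_o$ permutes these finitely many subspaces, so some positive power fixes each one. That power has positive entries, which leaves only $0$ and $\mathbb C^n$. Finally, an irreducible subalgebra of $\mathfrak{sl}_n(\mathbb C)$ is semisimple [13, §19.1]. ∎

Decompose $\mathfrak s_{\mathbb C}=\mathfrak s_1\oplus\dots\oplus\mathfrak s_N$ into simple ideals. Then $\mathbb C^n\cong V_1\otimes\dots\otimes V_N$, where $V_j$ is a nontrivial irreducible $\mathfrak s_j$-module. Conjugation by $M_o$ sends $\mathfrak s_j$ to $\mathfrak s_{\sigma(j)}$. By continuity, the permutation $\sigma$ does not depend on $o$.

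Call $x$ *extremal* if it is a highest weight vector for some Borel subalgebra. Put $\mathfrak p_x=\{\xi\in\mathfrak s_{\mathbb C}:\xi x\in\mathbb Cx\}$. We use three standard facts [6, §23.3]:

- Extremal vectors are pure tensors $x_1\otimes\dots\otimes x_N$.
- Their lines form a single compact orbit of the complex group.
- The subalgebras containing a Borel subalgebra are the standard parabolic ones, indexed by sets of simple roots.

**Lemma A.2 (Maximal stabilizers).** Every $x\in\mathcal A$ is extremal. For extremal $x$:

(i) $\mathfrak p_x\cap\mathfrak s_j$ is a maximal subalgebra of $\mathfrak s_j$ and determines the line $\mathbb Cx_j$. Every subalgebra strictly containing $\mathfrak p_x$ contains some $\mathfrak s_j$.

(ii) Every $\mathfrak p_x$-invariant subspace $W\supsetneq\mathbb Cx$ contains $\xi x$ for some $\xi\notin\mathfrak p_x$.

*Proof.* For a nonempty word $z$, the positive matrix $M_z$ preserves the set of extremal vectors. These span $\mathbb C^n$, so one of them is not annihilated by the left Perron vector of $M_z$. Its iterates converge projectively to the right Perron vector, which is thus extremal. By (1), such Perron vectors approximate every point of $\mathcal A$.

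(i) Since $\Lambda$ has simple spectrum, all weight spaces are one-dimensional. We claim that the highest weight $\lambda$ of $V_j$ is nonzero at exactly one node of the Dynkin diagram. This is known [11], and we include a proof.

Otherwise, take a path of nodes $1,\dots,k$, with $k\ge2$, such that $\lambda_1,\lambda_k>0$ and $\lambda$ vanishes at the interior nodes. With Chevalley generators $\mathsf e_i,\mathsf f_i$, put
$$y=\mathsf f_k\cdots\mathsf f_1x_j,\qquad y'=\mathsf f_1\cdots\mathsf f_kx_j.$$
Each lowering operator here acts on a highest vector of positive weight for its own $\mathfrak{sl}_2$, so both vectors are nonzero. They have the same weight, so $y'=cy$. If $k\ge3$, then $\mathsf e_1y=0$ while $\mathsf e_1y'\ne0$, a contradiction. If $k=2$, let $-b,-b'<0$ be the two off-diagonal Cartan integers. Applying $\mathsf e_1$ gives $c=(\lambda_1+b)/\lambda_1>1$, while applying $\mathsf e_2$ gives $c=\lambda_2/(\lambda_2+b')<1$. This proves the claim.

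Thus $\mathfrak p_x\cap\mathfrak s_j$ omits exactly one simple root and is maximal. Its only invariant line in $V_j$ is $\mathbb Cx_j$. A larger standard parabolic contains an omitted root, and hence the corresponding ideal.

(ii) Choose a weight vector $y\in W\setminus\mathbb Cx$ of maximal weight. Some $\mathsf e_iy$ is nonzero, and it lies in $\mathbb Cx$ by maximality. Hence $y$ is a multiple of $\mathsf f_ix$. ∎

Let $\mathcal M$ be the manifold of real extremal lines, with positive lines identified with points of $\Delta$. For real $x$, the space $\mathfrak s_{\mathbb C}x$ is the complexification of $\mathfrak sx$. Consequently, the $\mathcal G$-orbits in $\mathcal M$ are open. Likewise, $\mathfrak p_x$ is the complexification of $\mathfrak p_x\cap\mathfrak s$.

**Lemma A.3 (Ideals and splittings).**

(i) Every nonzero $\sigma$-invariant sum $\mathfrak s''$ of simple ideals yields a splitting in which the $\mathfrak s''$-module generated by a nonzero $D(\beta\otimes\gamma)$ is $D(\beta\otimes\mathbb C^{n''})$. Here $n'\ge2$ unless $\mathfrak s''=\mathfrak s_{\mathbb C}$.

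(ii) In any splitting, $\pi_t$ is not almost surely a function of $\beta_t$.

*Proof.* (i) Write $\mathfrak s_{\mathbb C}=\mathfrak s'\oplus\mathfrak s''$ and $\mathbb C^n=V'\otimes V''$. The two ideals generate the unital algebras $\operatorname{End}(V')\otimes I$ and $I\otimes\operatorname{End}(V'')$. Each $M_o$ normalizes both. Automorphisms of matrix algebras are inner, so $M_o$ is a tensor product of operators.

Since $\Lambda=\Lambda'\otimes I+I\otimes\Lambda''$ has simple spectrum, the coordinate axes are spanned by the products $u_i'\otimes u_j''$ of eigenvectors. This labels the regimes by pairs.

Fix $x\in\mathcal A$, a pure tensor with positive coordinates. Rescale the eigenvectors so that $x=(\sum_iu_i')\otimes(\sum_ju_j'')$. The product basis then consists of the columns of $D=\operatorname{diag}(x)$. So $D^{-1}M_oD$ is a nonnegative Kronecker product. Taking entrywise absolute values makes both factors nonnegative. The statement about modules follows from irreducibility of $V''$.

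(ii) Conjugate by $D$. By Lemma A.1(ii), elements of $\mathcal G$ near $I$ are Kronecker products. Thus every $\xi\in\mathfrak s_{\mathbb C}$ has the form $\xi'\otimes I+I\otimes\xi''$ with $\xi',\xi''$ traceless.

Suppose a simple ideal acted nontrivially on both factors. Take bases $(\xi_l),(\eta_l)$ of it that are dual for the Killing form. Then $\sum_l\xi_l'\otimes\eta_l''$ is nonzero, traceless, and commutes with $\mathfrak s_{\mathbb C}$, contradicting Schur's lemma. So $\mathcal G$ is locally a product $\mathcal G'\times\mathcal G''$, with each group acting on one factor.

Suppose $\pi_t$ lies almost surely on the graph of a function of $\beta_t$. Fix a regular word $w$. For some $a\in\mathcal A$, the point $M_{w'}\cdot a$ lies on the graph for almost every $w'$ of length $|w|$. Put $x=M_w\cdot a$. Then $s\cdot x$ lies on the graph for almost every $s\in\mathcal G$ near $I$.

The group $\mathcal G''$ does not change $\beta$. By Fubini's theorem and continuity, it therefore fixes the line of $x\propto D(\beta\otimes\gamma)$. Then $D(\mathbb C^{n'}\otimes\gamma)$ is a proper invariant subspace, contradicting Lemma A.1(iii). ∎

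### A.2 Proof of Theorem 3.3

**Lemma A.4 (Future outputs separate filter values).** Let the model be indecomposable and $f$ bounded and Borel. Suppose distinct $a,a'\in\mathcal A$ satisfy $f(M_z\cdot a)=f(M_z\cdot a')$ for almost every word $z$ of each length. Then $f(\pi_0)$ is almost surely constant.

*Proof. Step 1: invariance under one ideal.* The lines of $a$ and $a'$ differ in some tensor factor $j$. Let $w$ be regular of length $k$, and put $x=M_w\cdot a$ and $x'=M_w\cdot a'$. By Lemma A.1(ii),
$$f(s\cdot x)=f(s\cdot x')\quad\text{for almost every }s\in\mathcal G\text{ near }I.$$
View this function of $s$ as a distribution. The left-invariant vector fields in $\mathfrak p_x$ annihilate it, and so do those in $\mathfrak p_{x'}$. The annihilating fields form a Lie algebra. By Lemma A.2(i), the two stabilizers meet $\mathfrak s_{\sigma^k(j)}$ in distinct maximal subalgebras. So all of $\mathfrak s_{\sigma^k(j)}$ annihilates $s\mapsto f(s\cdot x)$ near $I$.

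*Step 2: invariance under all ideals.* Put
$$U_k=\{M_w\cdot a:w\text{ regular},\ |w|=k\}.$$
These sets lie in $\mathcal A$, are open in $\mathcal M$, and satisfy $M_z\cdot U_k\subset U_{k+|z|}$. Append the words in (1) to a fixed regular word. This shows that any nonempty relatively open subset of $\mathcal A$ meets $U_k$ for all large $k$.

We can therefore choose $k_1,\dots,k_N$, covering all residues modulo $N$, and a nonempty connected open set $U\subset\bigcap_lU_{k_l}$. By Lemma A.3(i) and indecomposability, $\sigma$ is an $N$-cycle.

Let $y$ belong to the open set $\Omega=\bigcup_zM_z\cdot U$. Step 1 applies at $y$ to every simple ideal. Hence $f$ is almost everywhere equal to a constant $\tilde f(y)$ on a neighborhood of $y$ in $\mathcal M$. The function $\tilde f$ is locally constant, and $f=\tilde f$ almost everywhere on $\Omega$.

*Step 3: global constancy.* The set $U\times(\mathbb R^{d+1})^k$ is connected, so $\tilde f(M_z\cdot x)$ takes a single value $c_k$ on it. For fixed $x\in U$, the map $z\mapsto M_z\cdot x$ is a submersion into $\mathcal M$ at regular words. Hence $f(M_z\cdot x)=c_k$ for almost every regular $z$ of length $k$.

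Let $k_0$ be the length of a regular word. The event
$$B=\{\pi_0\in U,\ (O_1,\dots,O_{k_0})\text{ is regular}\}$$
has positive probability. For each $k\ge k_0$, we have $f(\pi_k)=c_k$ almost surely on $B$. The observation process is mixing, so $c_k\to\mathbb Ef(\pi_0)$ and $c_k^2\to\mathbb Ef(\pi_0)^2$. Thus $f(\pi_0)$ has variance zero. ∎

*Proof of Theorem 3.3.* Let $\mu$ be the measure on words with density $2^{-k-1}\prod_l\min_ip_i(o_l)$ in length $k\ge0$. Its total mass is at most one. Let $\bar g$ be $g$ clipped to $[\inf f,\sup f]$, and let $\phi_z(h)$ be the state reached from $h$ by reading $z$. Define elements of $L^2(\mu)$ by
$$Q(a)(z)=f(M_z\cdot a),\qquad R(h)(z)=\bar g(\phi_z(h)).$$
Recurrence and the lower bound on the density of future observations give
$$\mathbb E\int_{|z|=k}\big(Q(\pi_t)-R(H_t)\big)^2d\mu\le2^{-k-1}\,\mathbb E\big(\bar g(H_{t+k})-f(\pi_{t+k})\big)^2.\tag{3}$$
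Hence $\mathbb E\|Q(\pi_t)-R(H_t)\|^2\le\varepsilon':=\varepsilon+4\|f\|_\infty^22^{-L}$.

By Lemma A.4, the Borel map $Q$ is injective on $\mathcal A$. By Lusin's theorem, it is continuous on a compact set $\mathcal K\subset\mathcal A$ with $\mathbb P(\pi_t\notin\mathcal K)\le\eta/8$. So there is $\kappa>0$ such that $\|Q(a)-Q(a')\|<\kappa$ implies $\|a-a'\|^2\le\eta$ for $a,a'\in\mathcal K$.

Let $\pi_t'$ be a conditionally independent copy of $\pi_t$ given $H_t$. Then $\mathbb E\|Q(\pi_t)-Q(\pi_t')\|^2\le4\varepsilon'$. Since $\Delta$ has squared diameter $2$,
$$2\delta_t=\mathbb E\|\pi_t-\pi_t'\|^2\le\eta+\eta/2+8\varepsilon'/\kappa^2.$$
This is at most $2\eta$ for large $L$ and small $\varepsilon$.

For the converse, take a splitting with $n',n''\ge2$ and set $H_t=\beta_t$. Lemma A.3(ii) gives $\delta_t>0$. The same lemma with the factors exchanged shows that $\beta_t$ is not almost surely constant. Let $f$ be one of its nonconstant coordinates. ∎

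### A.3 Proof of Theorem 3.4

Put $v(u)=(G_i(u)-\tau)_i$. For a positive vector $a$, let $q(a)$ be the root of $v(u)^\top a=0$. This extends $q_\tau$ to a $C^1$ function with
$$dq_a(y)=-\frac{v(q(a))^\top y}{v'(q(a))^\top a}.\tag{4}$$
For $a\in\mathcal A$, define
$$W(a)=\{y\in\mathbb C^n:v(q(M_za))^\top M_zy=0\text{ for every word }z\}.$$
Then $a\in W(a)$ and $M_zW(a)\subset W(M_z\cdot a)$. The set of pairs $(a,y)$ with $y\in W(a)$ is closed.

**Lemma A.5 (An invisible direction gives a splitting).** If $\dim W(a)\ge2$ for some $a\in\mathcal A$, then $\tau$ is degenerate.

*Proof.* Fix a regular word $w$, and let $x=\lim_kM_w^k\cdot a\in\mathcal A$ be the Perron vector of $M_w$. Invariance and closedness give $\dim W(x)\ge2$ and $M_wW(x)=W(x)$. For $s$ in a neighborhood of $I$ in $\mathcal G$, we have $sM_w=M_{w'}$ for some word $w'$. Therefore
$$s\cdot x\in\mathcal A,\qquad sW(x)\subset W(s\cdot x).\tag{5}$$
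Taking $s$ in the stabilizer of the line of $x$ shows that $W(x)$ is $\mathfrak p_x$-invariant.

Let $\mathfrak q=\{\xi\in\mathfrak s_{\mathbb C}:\xi x\in W(x)\}$ and $\psi_z(s)=q(M_zsx)$. By (4) and (5), $\xi\in\mathfrak q$ exactly when its left-invariant field annihilates every $\psi_z$ on this neighborhood. Hence $\mathfrak q$ is a Lie algebra, with brackets computed on distributions. By Lemma A.2(ii), it strictly contains $\mathfrak p_x$. By Lemma A.2(i), it contains some $\mathfrak s_j$.

For $|z|=k$ and $y=M_z\cdot x$, invariance gives $\mathfrak s_{\sigma^k(j)}y\subset W(y)$. Use (1) to let $y\to x$, keeping $k$ in any fixed residue class modulo the order of $\sigma$. It follows that $\mathfrak q$ contains the $\sigma$-invariant ideal $\mathfrak s''=\sum_k\mathfrak s_{\sigma^k(j)}$.

Now differentiate the identity $v(\psi_z(s))^\top M_zsx=0$ repeatedly along $\mathfrak s''$. Each derivative annihilates the first factor, so
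$$v(\psi_z(s))^\top M_zs\,\xi_1\cdots\xi_l\,x=0\qquad(\xi_1,\dots,\xi_l\in\mathfrak s'').$$
Thus $W(x)$ contains the $\mathfrak s''$-module generated by $x$. Invariance, (1) and closedness give the same statement at every point of $\mathcal A$.

In the splitting of Lemma A.3(i), we obtain $D(\beta_t\otimes\mathbf 1)\in W(\pi_t)$. The empty word then gives $q(\pi_t)=q(D(\beta_t\otimes\mathbf 1))$. ∎

Define $Q$ and $R$ as in Appendix A.2 with $f=q_\tau$. Let $\|\cdot\|_L$ be the $L^2(\mu)$ norm restricted to words of length at most $L$.

**Lemma A.6 (Stable decoder).** If $\tau$ is not degenerate, there are $L,C$ such that every update and head admit a measurable decoder $\Psi$ with values in $\mathcal A$ and
$$\|a-\Psi(h)\|\le C\|Q(a)-R(h)\|_L\qquad\text{for all }a\in\mathcal A\text{ and all states }h.$$

*Proof.* Consider the compact set of pairs $(a,y)$ where $a\in\mathcal A$ and $y$ is a real unit vector with $\mathbf 1^\top y=0$. On it, define
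$$\Gamma_L(a,y)=\int_{|z|\le L}\Big(\frac{v(q(M_za))^\top M_zy}{\|M_z\|_{1\to1}}\Big)^2\mu(dz).$$
These functions are continuous and nondecreasing in $L$. By Lemma A.5, $y\notin W(a)$, so $\Gamma_L(a,y)>0$ for large $L$. Compactness gives one $L$ and one $\kappa>0$ with $\Gamma_L\ge\kappa$ everywhere.

For $a,a'\in\mathcal A$,
$$v(q(M_za))^\top M_z(a'-a)=\|M_za'\|_1\big[F_{M_z\cdot a'}(q(M_za))-F_{M_z\cdot a'}(q(M_za'))\big].$$
With $c_1=\max_i\|G_i'\|_\infty$, it follows that $\sqrt\kappa\,\|a-a'\|\le c_1\|Q(a)-Q(a')\|_L$.

Let $\Psi(h)$ be a measurable minimizer of the continuous function $\|Q(\cdot)-R(h)\|_L$ on $\mathcal A$. Then $\|Q(a)-Q(\Psi(h))\|_L\le2\|Q(a)-R(h)\|_L$, which proves the claim. ∎

*Proof of Theorem 3.4.* (a) Let $c_0>0$ be the minimum of the densities $G_i'$ on the compact interval $q_\tau(\Delta)$. Conditioning on $\mathcal F_t$ gives
$$\mathcal E_t=\mathbb E\int_{q_\tau(\pi_t)}^{g(H_t)}(F_{\pi_t}(u)-\tau)\,du\ge\frac{c_0}2\,\mathbb E\big(\bar g(H_t)-q_\tau(\pi_t)\big)^2.$$
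Together with (3), this yields
$$\mathbb E\|Q(\pi_t)-R(H_t)\|_L^2\le c_0^{-1}\sum_{k=0}^L\mathcal E_{t+k}.\tag{6}$$
Now use $\delta_t\le\mathbb E\|\pi_t-\Psi(H_t)\|^2$ and Lemma A.6.

(b) Take $H_t=\beta_t$ and apply Lemma A.3(ii).

(c) When $n'=1$, degeneracy means that $q_\tau(\pi_t)$ is almost surely a constant $u$. Equivalently, $v(u)$ annihilates $\mathcal A$. The span of $\mathcal A$ is invariant under every $M_o$ and its inverse, so it is $\mathbb R^n$ by Lemma A.1. Thus the condition is $v(u)=0$. ∎

### A.4 Proof of Theorem 3.5

Let $n=|\mathcal T|+3$ and take any positive invertible $P$. In regime $i$, let $X_t\sim N(\mathbf e_i,I_n)$ and $\widehat\epsilon_t\sim N(i,1)$ be independent, where $\mathbf e_i$ is the $i$th coordinate vector. The four-density criterion after Definition 3.2 shows that the model is indecomposable. By Theorem 3.4(c), no level is degenerate.

Write $G(u)=(\Phi(u-i))_i$, with $\Phi$ the standard normal CDF. For distinct finite $u_1,\dots,u_k$ with $k\le n-1$, the vectors
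$$\mathbf 1,\ G(u_1),\dots,G(u_k)\quad\text{are linearly independent}.\tag{7}$$
Indeed, if $x\mapsto c_0+\sum_jc_j\Phi(u_j-x)$ vanishes at $1,\dots,n$, its derivative has at least $k$ zeros. That derivative is $e^{-x^2/2}$ times a combination of $k$ distinct real exponentials. A nontrivial combination has at most $k-1$ zeros.

The filter satisfies
$$\pi_t\propto P^\top\big(\pi_{t-1,i}\,e^{X_{t,i}-(\widehat\epsilon_t-i)^2/2}\big)_i,$$
so it has a density on $\Delta$. By (4) and (7), the map $\pi_t\mapsto H_t$ is a submersion. By the coarea formula [7], for almost every $h$, the law of $\pi_t$ given $H_t=h$ has a density on the slice
$$\{a\in\Delta:G(h_\tau)^\top a=\tau\text{ for all }\tau\in\mathcal T\}.$$

Suppose $(G(u)-G(l))^\top\pi_t=1-\alpha$ almost surely under this law, for some $-\infty\le l<u\le\infty$. Then $G(u)-G(l)$ lies in the span of $\mathbf 1$ and the vectors $G(h_\tau)$. By (7), each endpoint is infinite or equals some $h_\tau$. So $1-\alpha$ is a difference of points of $\mathcal T\cup\{0,1\}$, a contradiction.

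The conditional mean squared coverage error is therefore positive on the compact set $-\infty\le l\le u\le\infty$. It is continuous there, so its minimum is positive. Integrating this minimum over $h$ proves the theorem. ∎

### A.5 Proof of Theorem 3.6

*Step 1: a comparator.* Extend the decoder $\Psi$ to $\mathbb R^m$ by first projecting onto the cube. The map $R$ is $K^{L+1}$-Lipschitz for $\|\cdot\|_L$. Lemma A.6 and (6) give
$$\frac1T\sum_{t=1}^T\mathbb E\|\pi_t-\Psi(\widetilde H_t)\|^2\le C\big(\overline{\mathcal E}+K^{2L+2}mr^2\big).\tag{8}$$

*Step 2: a Euclidean embedding of distributions.* Put $J=\lceil\log_2T\rceil$. Let $\mathcal D_j$ partition $\mathbb R$ into $2^j$ right-closed intervals of equal mass under $n^{-1}\sum_iG_i$. For a distribution $F$, define the vector
$$\iota(F)=\big(jF(I)\big)_{1\le j\le J,\ I\in\mathcal D_j}.$$
For distributions $F,F'$ and $a,a'\in\Delta$,
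$$\|\iota(F)-\iota(F')\|^2\le2J^3,\qquad\|\iota(F_a)-\iota(F_{a'})\|^2\le6n^2\|a-a'\|^2.\tag{9}$$
The second bound uses $\sum_iG_i(I)=n2^{-j}$ and $\sum_jj^22^{-j}=6$.

A half-line ending at a grid point is a disjoint union of at most one interval from each $\mathcal D_j$. Cauchy–Schwarz and monotonicity between grid points give
$$\|F-F_a\|_\infty\le2\|\iota(F)-\iota(F_a)\|+n/T.\tag{10}$$

*Step 3: regret at a fixed query.* We use a weighted form of the follow-the-leader bound for squared loss [4, Chapter 3]. Fix $h$. Write $a_t=a_t(h)$, $A_t=\sum_{i\le t}a_i$ and $\theta_t=\iota(\widehat F_t(\cdot\mid h))$. Let $y_t$ be the image under $\iota$ of the point mass at $\widehat\epsilon_{t+1}$. The update formula for a weighted sum of squares gives
$$\sum_{t\le T}a_t\|y_t-\theta_t\|^2=\min_\theta\sum_{t\le T}a_t\|y_t-\theta\|^2+\sum_{t\le T}\frac{a_t^2}{A_t}\|y_t-\theta_t\|^2.$$
Since $a_t\le\min(1,A_t)$,
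$$\frac{a_t^2}{A_t}\le\frac{2a_t}{1+A_t}\le2\log\frac{1+A_t}{1+A_{t-1}}.$$
By (9), the regret against $\theta=\iota(F_{\Psi(h)})$ is at most $4J^3\log(1+A_T(h))$.

*Step 4: integration over queries.* Given the data, $\widetilde H_t$ has density $c_ra_t(h)$, where $c_r\le(2r)^{-m}$. Use $A_T\le T$ on $[-2,2]^m$ and $\log(1+A_T)\le A_T$ elsewhere. Since $\mathbb P(r\|\zeta_t\|_\infty>1)\le mr^2$,
$$c_r\int\log(1+A_T(h))\,dh\le(2/r)^m\log(1+T)+Tmr^2.$$

Multiply the regret bound by $c_r$, integrate over $h$, and take expectations. Because $\mathbb E[y_t\mid\mathcal F_t,\zeta_t]=\iota(F_{\pi_t})$, the conditional variances cancel. This leaves
$$\sum_{t\le T}\mathbb E\|\iota(\widehat F_t(\cdot\mid\widetilde H_t))-\iota(F_{\pi_t})\|^2\le\sum_{t\le T}\mathbb E\|\iota(F_{\Psi(\widetilde H_t)})-\iota(F_{\pi_t})\|^2+4J^3\big[(2/r)^m\log(1+T)+Tmr^2\big].\tag{11}$$

*Step 5: coverage.* Put $d_t=\|\widehat F_t(\cdot\mid\widetilde H_t)-F_{\pi_t}\|_\infty$. Continuity of $F_{\pi_t}$ gives $|F_{\pi_t}(\widehat q_{t,s})-s|\le d_t$ for every $s\in(0,1)$. Hence $e_t\le2d_t$. Combining this with (8)–(11) proves the theorem. ∎
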